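\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Disj}[1]{\textup{(Disj1$_{#1}$)}}
\newcommand{\Disjj}[1]{\textup{(Disj2$_{#1}$)}}
\newcommand{\Fact}[1]{\textup{(Fact$_{#1}$)}}
\newcommand{\Taut}[1]{\textup{(Taut$_{#1}$)}}
\newcommand{\red}{\mathtt{red}}
\newcommand{\bird}{\mathtt{bird}}

\title{Tiered Revision and the Regress of Enriched Epistemic States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plausibility ordering determines an agent's next beliefs but not its next ordering, and any structure added to determine the next ordering must be revised in turn. Booth and Meyer conjectured that supplementary postulates for admissible revision would identify the missing structure, and that the regress would eventually stop. We prove precise versions of both conjectures for an infinite vocabulary in which each ordering depends on finitely many atoms. An admissible operator ignores tautologies and satisfies their first disjunction postulate, for sequences of at most four inputs, if and only if it is a \emph{tiered revision} operator: every state carries a second, coarser total preorder, and the two preorders are revised by one fixed rule. Both disjunction postulates then hold for sequences of every length. With three inputs in place of four, the regress never stops. In a finite language the rule is forced whenever two atoms are left unused by the ordering and the inputs, and some such proviso is necessary. Tiers can merge but never split, so over the infinite vocabulary an agent that obeys the postulates and starts from ignorance must always revise lexicographically. This last conclusion also holds for Darwiche--Pearl operators that are not assumed admissible.
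\end{abstract}

\section{Introduction}

A theory of belief revision should return an object that can be revised again. The postulates of Alchourr\'on, G\"ardenfors and Makinson (1985) amount to giving the agent a plausibility ordering of worlds (Katsuno \& Mendelzon, 1991). This ordering determines the revised knowledge base, but not the revised ordering. Darwiche and Pearl (1997) constrained the latter, and Booth and Meyer (2006) and Jin and Thielscher (2005) tightened their constraints to obtain \emph{admissible} revision. Many revised orderings remain possible. One can enrich the epistemic state until it selects one of them, but the question then returns for the enrichment itself.

Booth and Meyer (2006, Section 6) describe this regress and make three suggestions. First, they conjecture that the right enrichment will emerge from supplementary postulates relating iterated revision to conjunction or disjunction, in the way that orderings emerge from the supplementary AGM postulates. They name two candidates, (Disj1) and (Disj2), due to Schlechta, Lehmann and Magidor (1996). Second, they conjecture that after some number of enrichments the constraints will leave just one way to revise the enriched state. Third, they ask for an axiomatisable middle ground between their restrained revision and lexicographic revision (Nayak, Pagnucco \& Peppas, 2003), and propose a second, coarser preorder as a possible tool.

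We show that one theorem answers all three. The postulate (Disj1) is reasoning by cases: what would be believed whether an earlier input had been $\alpha$ or $\gamma$ should be believed if that input was $\alpha\vee\gamma$. We impose it on sequences of at most four inputs, together with the requirement that a tautologous input has no effect. We also identify equivalent inputs, and assume that there are infinitely many atoms, of which each ordering depends on finitely many. Under these assumptions every state of an admissible operator carries a unique second preorder, whose classes we call \emph{tiers}, and revision by $\alpha$ has to proceed as follows:
\begin{quote}
Merge all tiers up to and including the first that contains an $\alpha$-world. Then revise lexicographically by $\alpha$ inside every tier.
\end{quote}
Conversely, this rule satisfies (Disj1) and (Disj2) for sequences of all lengths. Nothing is assumed about what a state contains beyond its ordering; the second preorder and its dynamics are both derived. The number four is optimal. In a finite language the rule is forced as long as two atoms remain unused, and we show that some restriction of this kind is needed.

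The theorem has a negative side. No input ever creates a boundary between tiers. An agent that obeys the postulates and starts with no beliefs is therefore lexicographic for ever, and it cannot behave as the example that motivated restrained revision recommends.

The closest earlier work is on interval enrichments. Booth and Meyer (2011) order two copies of each world so as to determine the next preorder, in a non-prioritised setting, and begin the study of how that structure should change. Booth and Chandler (2018) axiomatise a prioritised version, the \emph{proper ordinal interval} (POI) operators, and show that these satisfy iterated forms of many AGM postulates. Their axioms involve two successive inputs and do not fix the next interval assignment. That a preorder alone is too little has been argued by Booth and Chandler (2017) and by Aravanis, Peppas and Williams (2019), and Sauerwald and Beierle (2022) show that Darwiche--Pearl operators can even simulate Turing machines. Schwind, Konieczny and Pino P\'erez (2023) extend the Darwiche--Pearl postulates to longer sequences, and find that few operators defined on preorders survive. The long forms of the postulates we use were shown by Berger, Lehmann and Schlechta (1999) to hold in their semantics of preferred histories. Our contribution is to determine what they imply for admissible revision.

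Section~\ref{sec:post} recalls admissible revision and makes the regress precise. Section~\ref{sec:tier} introduces tiered revision and Section~\ref{sec:char} characterises it. Section~\ref{sec:ign} proves the negative result under weaker hypotheses. Section~\ref{sec:end} locates the end of the regress and concludes.

\subsection{Notation}

$L$ is a classical propositional language, $V$ is its set of valuations (worlds), and $[\alpha]$ is the set of models of $\alpha$. Inputs are consistent sentences, and \emph{logically equivalent inputs are identified}. This extends to all sequences the irrelevance of syntax that Booth and Meyer require for two steps.

A \emph{revision operator} consists of a set of epistemic states and a map $(\E,\alpha)\mapsto\E*\alpha$ into that set. Each state has a total preorder $\preceq_\E$ on $V$ and a deductively closed knowledge base $B(\E)$, with
\[
[B(\E)]=\min(\top,\preceq_\E),\qquad [B(\E*\alpha)]=\min(\alpha,\preceq_\E).
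\]
This is the semantic form of the postulates that Booth and Meyer call RAGM. Different states may have the same preorder. For a finite, possibly empty, sequence $\Gamma$ of inputs, $\E*\Gamma$ is the result of revising by its members from left to right. The strict and symmetric parts of $\preceq$ are $\prec$ and $\sim$. The classes of $\sim$ are \emph{levels}, and distinct worlds on one level are \emph{twins}. An input \emph{separates} two worlds if it is true in exactly one of them.

We consider two settings. A \emph{finite} language has finitely many atoms. An \emph{open} language has countably infinitely many, and there we require that each preorder \emph{depend on} only finitely many: there is a finite set $A$ of atoms such that worlds agreeing on $A$ lie on one level. Thus there are always matters about which the agent has formed no opinion.

\section{Admissible Revision and Disjunction}\label{sec:post}

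An operator is \emph{admissible} if it satisfies the following postulates.
\begin{description}
\item[(C1)] If $\beta\vDash\alpha$ then $B(\E*\alpha*\beta)=B(\E*\beta)$.
\item[(C2)] If $\beta\vDash\neg\alpha$ then $B(\E*\alpha*\beta)=B(\E*\beta)$.
\item[(P)] If $\neg\alpha\notin B(\E*\beta)$ then $\alpha\in B(\E*\alpha*\beta)$.
\end{description}
They are equivalent, respectively, to the following conditions (Darwiche \& Pearl, 1997; Jin \& Thielscher, 2005; Booth \& Meyer, 2006).
\begin{description}
\item[(CR1)] $\preceq_\E$ and $\preceq_{\E*\alpha}$ agree on $[\alpha]$.
\item[(CR2)] $\preceq_\E$ and $\preceq_{\E*\alpha}$ agree on $[\neg\alpha]$.
\item[(PR)] If $x\in[\alpha]$, $y\in[\neg\alpha]$ and $x\preceq_\E y$, then $x\prec_{\E*\alpha}y$.
\end{description}
The equivalences carry over to an open language, since each instance involves finitely many atoms. \emph{Lexicographic} revision obeys (CR1) and (CR2) and puts all $\alpha$-worlds strictly below all $\neg\alpha$-worlds. \emph{Restrained} revision makes $\min(\alpha,\preceq_\E)$ the lowest level and otherwise only breaks ties, in favour of $\alpha$-worlds.

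In the next four postulates $\Gamma$ ranges over sequences of at most $k-1$ inputs, so $k$ bounds the total length.
\begin{description}
\item[(Disj1$_k$)] $B(\E*\alpha*\Gamma)\cap B(\E*\gamma*\Gamma)\subseteq B(\E*(\alpha\vee\gamma)*\Gamma)$.
\item[(Disj2$_k$)] $B(\E*(\alpha\vee\gamma)*\Gamma)\subseteq B(\E*\alpha*\Gamma)\cup B(\E*\gamma*\Gamma)$.
\item[(Fact$_k$)] $B(\E*(\alpha\vee\gamma)*\Gamma)$ is $B(\E*\alpha*\Gamma)$, or $B(\E*\gamma*\Gamma)$, or their intersection.
\item[(Taut$_k$)] $B(\E*\top*\Gamma)=B(\E*\Gamma)$.
\end{description}
Since $\E$ is arbitrary, any number of inputs may precede those displayed. The factoring postulate \Fact{k} implies \Disj{k} and \Disjj{k}. The postulate \Taut{2} is the case $\alpha=\top$ of (C1), and every \Taut{k} holds if $\E*\top=\E$. Booth and Meyer prove \Disj{2} and \Disjj{2} for restrained revision. One more input makes a difference.

\begin{example}
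In a finite language let $z\prec_\E a\sim_\E c$, with all other worlds higher, and write inputs as sets of worlds. Restrained revision by $\{a\}$ and then $\{a,z\}$ gives $a\prec z\prec c$. Revision by $\{c\}$ and then $\{a,z\}$ gives $z\prec c\prec a$. But revision by $\{a,c\}$ and then $\{a,z\}$ gives $a\prec c\prec z$. A third input $\{c,z\}$ selects $z$ in the first two cases and $c$ in the last, so \Disj{3} fails.
\end{example}

Booth and Meyer state their conjecture on the regress informally. The following formulation does not depend on how states are represented.

\begin{definition}
States $\E$ and $\F$, possibly of different operators on $L$, are \emph{$k$-equivalent} if $B(\E*\Gamma)=B(\F*\Gamma)$ for all $\Gamma$ of length at most $k$. A set of postulates \emph{closes at stage $k$} if, for operators satisfying it, $k$-equivalent states remain $k$-equivalent after revision by the same input.
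\end{definition}

A $0$-equivalence class is a knowledge base, and a $1$-equivalence class is a preorder. A $2$-equivalence class holds exactly the information needed to determine the next preorder. These correspond to the simple, complex and enriched states of Booth and Meyer, and higher $k$ give the further enrichments. If postulates close at stage $k$, then by induction $k$-equivalent states agree on all sequences. The regress ends when closure holds at some stage.

\section{Tiered Revision}\label{sec:tier}

A \emph{tiered ordering} is a pair $T=(\preceq,\sqsubseteq)$ of total preorders on $V$ such that $x\preceq y$ implies $x\sqsubseteq y$. In an open language $\preceq$, and hence $\sqsubseteq$, must depend on finitely many atoms. The classes of $\sqsubseteq$ are the \emph{tiers}; each is a union of consecutive levels. We write $\sqsubset$ for the strict part of $\sqsubseteq$.

Let $r,t:V\to\mathbb N$ be rank functions representing $\preceq$ and $\sqsubseteq$. Let $t(\alpha)$ be the least value of $t$ on $[\alpha]$, and let $e_\alpha(x)$ be $0$ if $x\in[\alpha]$ and $1$ otherwise.

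\begin{definition}\label{def:tier}
Put $t'(x)=\max\{t(x),t(\alpha)\}$. The tiered ordering $T\circ\alpha=(\preceq',\sqsubseteq')$ is given as follows: $\sqsubseteq'$ compares worlds by $t'$, and $\preceq'$ compares the triples $(t'(x),e_\alpha(x),r(x))$ lexicographically. An operator is a \emph{tiered revision} operator if each state $\E$ can be assigned a tiered ordering $T_\E=(\preceq_\E,\sqsubseteq_\E)$ so that $T_{\E*\alpha}=T_\E\circ\alpha$ for all $\E$ and $\alpha$.
\end{definition}

Since $t'$ is a non-decreasing function of $r$, the preorder $\preceq'$ agrees with $\preceq$ on $[\alpha]$ and on $[\neg\alpha]$. The rest of the definition can be stated without ranks.
\begin{description}
\item[(TR1)] $y\sqsubset' x$ iff $y\sqsubset x$ and $a\sqsubset x$ for some $a\in[\alpha]$.
\item[(TR2)] For $x\in[\alpha]$ and $y\in[\neg\alpha]$: if $y\sqsubset' x$ then $y\prec' x$, and otherwise $x\prec' y$.
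\end{description}
The lowest level of $\preceq'$ is $\min(\alpha,\preceq)$. So the tiered orderings themselves, with $\circ$, form a tiered revision operator. If there is a single tier, $\preceq'$ is the lexicographic revision of $\preceq$. If each level is a tier, $\preceq'$ is the restrained revision of $\preceq$, although later steps need not be restrained.

Two earlier constructions are related in spirit. In the widening ranked models of Lehmann (1995), a rank carried by the state can only rise, as the merged lowest tier can only grow here. Rott's (2012) bounded revision interpolates between natural and lexicographic revision, using a reference sentence supplied with each input.

Following Booth and Meyer, say that $\alpha$ and $\beta$ \emph{counteract} with respect to $\sqsubseteq$ if $\min(\alpha,\sqsubseteq)\subseteq[\neg\beta]$ and $\min(\beta,\sqsubseteq)\subseteq[\neg\alpha]$. The next result shows that tiers play the role they envisaged for a second preorder.

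\begin{proposition}\label{prop:T}
Every tiered revision operator satisfies
\[
B(\E*\alpha*\beta)=
\begin{cases}
B(\E*\beta)&\text{if $\alpha$ and $\beta$ counteract with respect to $\sqsubseteq_\E$,}\\
B(\E*(\alpha\wedge\beta))&\text{otherwise.}
\end{cases}
\]
\end{proposition}
\begin{proof}
The least value of $t'$ on $[\beta]$ is $s=\max\{t(\alpha),t(\beta)\}$. The sentences counteract exactly when no model of $\alpha\wedge\beta$ has $t'$-value $s$. If they do not counteract, then $\min(\beta,\preceq')\subseteq[\alpha]$, so this set is $\min(\alpha\wedge\beta,\preceq)$. If they do, both $\min(\beta,\preceq')$ and $\min(\beta,\preceq)$ lie in $[\neg\alpha]$, so both equal $\min(\neg\alpha\wedge\beta,\preceq)$.
\end{proof}

\begin{example}\label{ex:bird}
In Example 3 of Booth and Meyer (2006), an agent believes that a creature is red, is told $\red\to\bird$, and then learns $\neg\bird$. It is meant to go on believing $\red$. Let the levels be $[\red]\prec[\neg\red]$. If these are two tiers, the inputs counteract and $\red$ is kept. If they form one tier, the agent ends up believing $\neg\red$.
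\end{example}

\begin{proposition}\label{prop:sound}
Every tiered revision operator is admissible and satisfies \Taut{k} and \Fact{k} for all $k$.
\end{proposition}
\begin{proof}
We have noted (CR1) and (CR2). If $x\preceq y$ then $y\not\sqsubset x$, so (PR) follows from (TR1) and (TR2). Also $T\circ\top=T$, which gives \Taut{k}.

For inputs $\alpha_1,\dots,\alpha_m$ put $t_i(x)=\max\{t(x),t(\alpha_1),\dots,t(\alpha_i)\}$. By induction, $t_m$ represents the tiers after these inputs, and the final preorder is the lexicographic order of the vectors
\begin{equation}\label{eq:key}
K(x)=\bigl(t_m(x),e_{\alpha_m}(x),\dots,t_1(x),e_{\alpha_1}(x),r(x)\bigr).
\end{equation}
Fix $\alpha_2,\dots,\alpha_m$, and write $K_\alpha$, $K_\gamma$, $K_{\alpha\vee\gamma}$ for the three choices of $\alpha_1$. We may assume $t(\alpha)\le t(\gamma)$, so that $t(\alpha\vee\gamma)=t(\alpha)$. In every coordinate, $K_{\alpha\vee\gamma}(x)$ is at most $K_\alpha(x)$ and at most $K_\gamma(x)$. If $x\notin[\gamma]$, then $K_{\alpha\vee\gamma}(x)=K_\alpha(x)$. If $x\in[\gamma]$, then $t(x)\ge t(\gamma)$, so each $t_i(x)$ is the same for all three choices, and $K_{\alpha\vee\gamma}(x)=K_\gamma(x)$. Hence $K_{\alpha\vee\gamma}$ is the pointwise lexicographic minimum of $K_\alpha$ and $K_\gamma$. Its minimisers are therefore those of $K_\alpha$, those of $K_\gamma$, or the union of the two sets. This is \Fact{k}.
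\end{proof}

\section{Characterising Tiered Revision}\label{sec:char}

We now prove the converse. The work is done in a finite language and then transferred to an open one. Up to Corollary~\ref{cor:fin}, $L$ is finite, inputs are written as non-empty subsets of $V$, and $*$ is an admissible operator satisfying \Taut{3} and \Disj{3}.

In terms of models, \Disj{k} says that
\[
[B(\E*(\alpha\cup\gamma)*\Gamma)]\subseteq[B(\E*\alpha*\Gamma)]\cup[B(\E*\gamma*\Gamma)].
\]
Taking $\{x,y\}$ as the last input, and using induction on $n$, we obtain the following principle, which we call \emph{splitting} $\alpha$.
\begin{quote}
If $\alpha=\alpha_1\cup\dots\cup\alpha_n$, $\Gamma$ has length at most $k-2$, and $y\preceq_{\E*\alpha*\Gamma}x$, then $y\preceq_{\E*\alpha_i*\Gamma}x$ for some $i$.
\end{quote}

The first lemma drives the whole argument. It says that a world with a suitable twin cannot be harmed by an earlier input that is true in it.

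\begin{lemma}\label{lem:mono}
Assume \Taut{k} and \Disj{k}, and let $\Gamma$ have length at most $k-2$. Suppose $y$ has a twin $y'$ in $\E$ from which no member of $\Gamma$ separates it. If $y\preceq_{\E*\Gamma}x$, then $y\preceq_{\E*\gamma*\Gamma}x$ for every input $\gamma$ containing $y$.
\end{lemma}
\begin{proof}
Let $\delta=\{x,y,y'\}$ and $\alpha=V\setminus\{y\}$. By (CR1) and (CR2), $y$ and $y'$ are twins in $\E*\Gamma$. So $y\in[B(\E*\Gamma*\delta)]=[B(\E*\top*\Gamma*\delta)]$. By (PR) we have $y'\prec_{\E*\alpha}y$, and $\Gamma$ preserves this, so $y\notin[B(\E*\alpha*\Gamma*\delta)]$. Since $\alpha\cup\gamma=V$, \Disj{k} gives $y\in[B(\E*\gamma*\Gamma*\delta)]$. The claim follows because $x\in\delta$.
\end{proof}

We record the departures from lexicographic revision in a ternary relation. For distinct worlds $x,y,z$, put
\[
D_\E(x;y,z)\quad\text{iff}\quad y\preceq_{\E*\{x,z\}}x.
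\]
Thus $D_\E(x;y,z)$ says that $x$ fails to pass $y$ when it is announced together with $z$.

\begin{lemma}\label{lem:D}
The following hold in every state $\E$.
\begin{enumerate}
\item[(i)] If $D_\E(x;y,z)$, then $y\prec_\E x$ and $z\prec_\E x$.
\item[(ii)] If $D_\E(x;y,z)$, $u\preceq_\E y$ and $u\ne z$, then $D_\E(x;u,z)$.
\item[(iii)] If $x\in\alpha$, $y\notin\alpha$ and $y\preceq_{\E*\alpha}x$, then $D_\E(x;y,z)$ for some $z\in\alpha$.
\end{enumerate}
If $D_\E(x;y,z)$ and $y$ has a twin $y'\ne z$ in $\E$, then also
\begin{enumerate}
\item[(iv)] $D_{\E*\alpha}(x;y,z)$ for every $\alpha$ containing $y$;
\item[(v)] $D_\E(x;z,y)$;
\item[(vi)] $D_\E(x;y,y')$ or $D_\E(x;y',y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $x\preceq_\E y$, then $x\prec_{\E*\{x,z\}}y$ by (PR). If $x\preceq_\E z$, then the lowest level of $\E*\{x,z\}$ contains $x$ and not $y$. Either contradicts the hypothesis.

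(ii) By (i), $u\ne x$. So $u$ and $y$ lie outside $\{x,z\}$, and (CR2) applies.

(iii) Split $\alpha$ into the sets $\{x,z\}$ with $z\in\alpha$. For one of them $y\preceq_{\E*\{x,z\}}x$. Here $z\neq x$, since $x$ is alone on the lowest level of $\E*\{x\}$.

(iv) By (i), $y'\ne x$. So $\{x,z\}$ does not separate $y$ from $y'$. Apply Lemma~\ref{lem:mono} with $\Gamma$ consisting of the single input $\{x,z\}$.

(v) By (iv), $D_{\E*\{x,y\}}(x;y,z)$. Then (i) gives $z\prec_{\E*\{x,y\}}x$.

(vi) Let $\F=\E*\{x,y,y'\}$. Its lowest level is $\{y,y'\}$. By (iv) we have $D_\F(x;y,z)$. Applying (v) and then (ii) in $\F$ gives $D_\F(x;z,y)$ and then $D_\F(x;y',y)$. Splitting $\{x,y,y'\}$, we get $D_\G(x;y',y)$ for $\G=\E*\{x,y\}$ or for $\G=\E*\{x,y'\}$. By (i), both $y$ and $y'$ are strictly below $x$ in $\G$. This gives $D_\E(x;y',y)$ in the first case and $D_\E(x;y,y')$ in the second.
\end{proof}

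Call a state \emph{thick} if each of its levels has at least four worlds. For thick $\E$ define
\[
y\sqsubset_\E x\quad\text{iff}\quad D_\E(x;y,z)\text{ for some }z.
\]
By Lemma~\ref{lem:D}(i), $y\sqsubset_\E x$ implies $y\prec_\E x$. From here to the end of the section, roman numerals refer to Lemma~\ref{lem:D}.

\begin{lemma}\label{lem:thick}
Let $\E$ be thick, and omit the subscript $\E$ from $\preceq$ and $\sqsubset$.
\begin{enumerate}
\item[(a)] $D_\E(x;y,z)$ iff $y\ne z$, $y\sqsubset x$ and $z\sqsubset x$.
\item[(b)] Let $x\in\alpha$ and $y\notin\alpha$. If $y\sqsubset x$ and $a\sqsubset x$ for some $a\in\alpha$, then $y\prec_{\E*\alpha}x$. Otherwise $x\prec_{\E*\alpha}y$.
\item[(c)] If $u\preceq y\sqsubset x\preceq v$, then $u\sqsubset v$.
\item[(d)] If $z\sqsubset x$, then for every $w$ we have $z\sqsubset w$ or $w\sqsubset x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Thickness supplies the twins required in (iv) and (v). So $D_\E$ is symmetric in its last two arguments. Together with (vi), this shows that
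\begin{equation}\label{eq:twin}
\text{if $y\sqsubset x$, then $D_\E(x;y,y')$ and $D_\E(x;y',y)$ for every twin $y'$ of $y$.}
\end{equation}
(If $y'$ is the witness $z$ for $y\sqsubset x$, symmetry alone suffices.)

(a) The forward direction follows from symmetry. For the converse we may assume $y\preceq z$. Take a twin $z'$ of $z$. Then $D_\E(x;z',z)$ by \eqref{eq:twin}, and $D_\E(x;y,z)$ by (ii).

(b) If $y\sqsubset x$ and $a\sqsubset x$ with $a\in\alpha$, then $D_\E(x;a,y)$ by (a). Hence $D_{\E*\alpha}(x;a,y)$ by (iv), and $y\prec_{\E*\alpha}x$ by (i). Conversely, if $y\preceq_{\E*\alpha}x$, then (iii) and (a) show that $y\sqsubset x$ and that some $a\in\alpha$ has $a\sqsubset x$.

(c) Let $y'$ be a twin of $y$. If $u\ne y$, then \eqref{eq:twin} and (ii) give $D_\E(x;u,y)$. So $u\sqsubset x$ in any case, and $\sqsubset$ is closed downwards in its first argument. Now let $\alpha=\{y,x,v\}$, which omits $y'$. By (b) and (CR1), $y'\prec_{\E*\alpha}x\preceq_{\E*\alpha}v$. By (b) again, $y'\sqsubset v$. Since $u\preceq y'$, we get $u\sqsubset v$.

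(d) Suppose $z\not\sqsubset w$, so that $w\neq x$. If $w\preceq z$, then $w\sqsubset x$ by (c). So assume $z\prec w$. Take distinct twins $z',z''$ of $z$, and put $\alpha=\{x,w,z,z''\}$ and $\F=\E*\alpha$. We have $z'\notin\alpha$, and $z'\not\sqsubset w$ by (c). Hence $w\prec_\F z'$ by (b).

By \eqref{eq:twin} and (iv), $D_\F(x;z,z')$. The worlds $z$ and $z''$ are still twins in $\F$, so (v) gives $D_\F(x;z',z)$, and (ii) gives $D_\F(x;w,z)$. Splitting $\alpha$, we find $u\in\{w,z,z''\}$ with $D_{\E*\{x,u\}}(x;w,z)$. By (i), both $w$ and $z$ are strictly below $x$ in $\E*\{x,u\}$. If $u\ne w$ this gives $D_\E(x;w,u)$, and if $u=w$ it gives $D_\E(x;z,w)$. In both cases $w\sqsubset x$ by (a).
\end{proof}

Three inputs are therefore enough to produce the second preorder.

\begin{theorem}\label{thm:three}
Let $L$ be finite, and let $*$ be admissible and satisfy \Taut{3} and \Disj{3}. For each thick state $\E$ there is exactly one tiered ordering $T_\E=(\preceq_\E,\sqsubseteq_\E)$ such that, for every input $\alpha$, the first component of $T_\E\circ\alpha$ is $\preceq_{\E*\alpha}$.
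\end{theorem}
\begin{proof}
Put $x\sqsubseteq_\E y$ iff $y\not\sqsubset_\E x$. Since $\sqsubset_\E$ is contained in $\prec_\E$, this relation is total, contains $\preceq_\E$, and has strict part $\sqsubset_\E$. It is transitive by Lemma~\ref{lem:thick}(d). Comparing (CR1), (CR2) and Lemma~\ref{lem:thick}(b) with (TR1) and (TR2) shows that $T_\E$ has the required property.

Suppose $(\preceq_\E,\sqsubseteq)$ also has it. Given $x\ne y$, choose a twin $y'\ne x$ of $y$. Applied to the input $\{x,y'\}$, (TR1) and (TR2) show that $y\sqsubset x$ iff $D_\E(x;y,y')$. So $\sqsubseteq$ is uniquely determined.
\end{proof}

A fourth input determines how the second preorder changes.

\begin{theorem}\label{thm:four}
Let $L$ be finite, and let $*$ be admissible and satisfy \Taut{4} and \Disj{4}. If $\E$ and $\E*\alpha$ are thick, then $T_{\E*\alpha}=T_\E\circ\alpha$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:three}, only (TR1) remains to be shown. Letters (a)--(c) refer to Lemma~\ref{lem:thick}, which applies to both $\E$ and $\E*\alpha$.

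Suppose $w\sqsubset_\E x$ and $a\sqsubset_\E x$ with $a\in\alpha$. Let $z=w$ if $w\ne a$, and let $z$ be a twin of $a$ otherwise. Then $D_\E(x;a,z)$ by (a) or \eqref{eq:twin}, so $D_{\E*\alpha}(x;a,z)$ by (iv). By (a), $w\sqsubset_{\E*\alpha}x$.

For the other direction we claim that
\begin{equation}\label{eq:nocreate}
w\sqsubset_{\E*\alpha}x\quad\text{implies}\quad w\sqsubset_\E x\qquad\text{for all $w$ and $x$.}
\end{equation}
This suffices. Indeed, let $w\sqsubset_{\E*\alpha}x$ and take $a$ on the lowest level of $\E*\alpha$. Then $a\in\alpha$, and $a\sqsubset_{\E*\alpha}x$ by (c). So \eqref{eq:nocreate} gives both $w\sqsubset_\E x$ and $a\sqsubset_\E x$.

Suppose \eqref{eq:nocreate} fails for $w$ and $x$. Choose distinct worlds $w_1,w_2,w_3,w_4$ on the level of $w$ in $\E*\alpha$; none of them is $x$. By (b), $\alpha$ separates no two worlds of that level. So by (CR1) and (CR2) they also lie on the level of $w$ in $\E$, and by (c) none of them satisfies $w_i\sqsubset_\E x$. Put
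\[
\G=\E*\{x,w_1,w_2\},\qquad \HH=\G*\alpha.
\]
By (b),
\begin{equation}\label{eq:G}
x\prec_\G w_3\quad\text{and}\quad x\prec_\G w_4.
\end{equation}

By (c) and (a) we have $D_{\E*\alpha}(x;w_1,w_3)$. That is, $w_1\preceq_{\E*\Gamma}x$ for the two-input sequence $\Gamma=\alpha,\{x,w_3\}$. Neither input separates $w_1$ from its twin $w_2$. Lemma~\ref{lem:mono}, with $k=4$ and $\gamma=\{x,w_1,w_2\}$, therefore gives $D_\HH(x;w_1,w_3)$.

In $\HH$ the worlds $w_1,w_2$ are twins, and so are $w_3,w_4$, since neither pair has been separated. By (v), $D_\HH(x;w_3,w_1)$. By (vi), after exchanging $w_3$ and $w_4$ if necessary, $D_\HH(x;w_3,w_4)$. Now split $\alpha$ into singletons. For some $u\in\alpha$ we get $D_{\G*\{u\}}(x;w_3,w_4)$. By (i), both $w_3$ and $w_4$ are strictly below $x$ in $\G*\{u\}$, and in particular $u\ne x$. At least one of $w_3,w_4$ differs from $u$. By (CR2) it is strictly below $x$ in $\G$, contradicting \eqref{eq:G}.
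\end{proof}

\begin{corollary}\label{cor:fin}
Let $L$ be finite, and let $*$ be admissible and satisfy \Taut{4} and \Disj{4}. Suppose there are two atoms on which $\preceq_\E$ does not depend and which do not occur in $\alpha_1,\dots,\alpha_m$. Then $T_{\E*\alpha_1*\dots*\alpha_m}=T_\E\circ\alpha_1\circ\dots\circ\alpha_m$.
\end{corollary}
\begin{proof}
By (CR1) and (CR2), worlds that differ only on these two atoms stay on one level throughout. So all the states involved are thick, and Theorem~\ref{thm:four} applies at each step.
\end{proof}

In an open language unused atoms always exist, and we obtain our main result.

\begin{theorem}\label{thm:main}
For a revision operator $*$ on an open language, the following are equivalent.
\begin{enumerate}
\item $*$ is admissible and satisfies \Taut{4} and \Disj{4}.
\item $*$ is a tiered revision operator.
\item $*$ is admissible and satisfies \Taut{k}, \Disj{k}, \Disjj{k} and \Fact{k} for all $k$.
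\end{enumerate}
When they hold, $T_\E$ is unique and is determined by the $2$-equivalence class of $\E$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:sound} shows that 2 implies 3, and 3 contains 1. Assume 1.

Let $A$ be a finite set of atoms. By (CR1) and (CR2), the states whose preorders depend only on $A$ are closed under revision by sentences over $A$. They form an operator on the finite language generated by $A$, and this operator satisfies the postulates in 1. Call $A$ \emph{ample} for $\E$ if $\preceq_\E$ depends only on a subset of $A$ that omits at least two of its atoms. Then $\E$ is thick in the finite operator, and Theorem~\ref{thm:three} supplies a preorder $\sqsubseteq^A_\E$, which we regard as a preorder on $V$.

Let $A\subseteq A'$ both be ample for $\E$. Since $\sqsubseteq^{A'}_\E$ contains $\preceq_\E$, it depends only on $A$. It yields $\preceq_{\E*\alpha}$ for every $\alpha$ over $A$, so it equals $\sqsubseteq^A_\E$ by uniqueness. Any two ample sets have an ample union. Hence $\sqsubseteq^A_\E$ is independent of $A$, and we take it as $\sqsubseteq_\E$. Given $\E$ and $\alpha$, choose $A$ to contain the atoms of $\alpha$ and to be ample for both $\E$ and $\E*\alpha$. Theorem~\ref{thm:four} gives $T_{\E*\alpha}=T_\E\circ\alpha$, which proves 2.

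Finally, the $2$-equivalence class of $\E$ determines $\preceq_\E$ and every $\preceq_{\E*\alpha}$. Any tiered ordering with first component $\preceq_\E$ that yields these preorders also does so over an ample set. It is therefore $T_\E$, by the uniqueness in Theorem~\ref{thm:three}.
\end{proof}

Tiered revision is not a special case of POI revision. Booth and Chandler (2018) show that POI operators satisfy the following condition.
\begin{description}
\item[($\beta$2)] If $x\in[\alpha]$, $y\in[\neg\alpha]$, $y\prec_{\E*\alpha}x$ and $x\notin\min(\gamma,\preceq_\E)$, then $y\prec_{\E*\gamma}x$.
\end{description}
Consider a tiered operator on an open language with a state having at least two tiers. Revision by an unused atom keeps the tiers and splits every level, so we may suppose that the second tier has more than one level. Take $y$ in the first tier, and $x$ in the second tier but not on its lowest level. Let $\gamma$ define the second tier, and let $\alpha$ be true in $x$, false in $y$, and true in some world of the first tier. Then $y\prec_{\E*\alpha}x$ and $x\prec_{\E*\gamma}y$, so ($\beta$2) fails. Thus an operator as in Theorem~\ref{thm:main} that satisfies ($\beta$2) is lexicographic.

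\section{Revision from Ignorance}\label{sec:ign}

Under tiered revision the lowest tier contains $[B(\E)]$ and never shrinks. By Proposition~\ref{prop:T}, if $\alpha\wedge\beta$ has ever been compatible with the agent's beliefs, then from that time on the input $\alpha$ survives the input $\beta$. One might hope to avoid this by giving up (P) or (C1). The next theorem shows that neither is responsible.

\begin{theorem}\label{thm:ign}
Let $*$ be a revision operator on an open language satisfying \textup{(C2)}, \Taut{4} and \Disj{4}. If $\neg(\alpha\wedge\beta)\notin B(\E)$, then $\alpha\in B(\E*\Gamma*\alpha*\beta)$ for every finite sequence $\Gamma$.
\end{theorem}
\begin{proof}
In this proof italic capitals denote non-empty sets of worlds defined by sentences, and $Y\preceq_\F Z$ compares the minimal worlds of $Y$ with those of $Z$. For disjoint $X$ and $Y$, we have $Y\preceq_\F X$ iff the sentence defining $X$ is not in $B(\F*(X\cup Y))$. So splitting applies to such comparisons, as in Section~\ref{sec:char}.

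Fix $X=[\alpha\wedge\beta]$. For $X,Y,Z$ pairwise disjoint, write $D_\F(Y,Z)$ if $Y\preceq_{\F*(X\cup Z)}X$. Call $\F$ \emph{free} if $D_\F$ holds of no pair. We show that revision preserves freeness.

\emph{Step 1. If $D_\F(Y,Z)$, then $Z\prec_\F X$ and $Y\preceq_\F X$.}
If $X\preceq_\F Z$, the lowest level of $\F*(X\cup Z)$ would meet $X$ and not $Y$. This proves the first claim. For the second, split $X\cup Z$ into $X$ and $Z$. Since $Y\preceq_{\F*X}X$ is impossible, $Y\preceq_{\F*Z}X$, and (CR2) applies.

\emph{Step 2. If $D_\F(Y,Z)$ and $Z\preceq_\F Y$, then $D_\F(Z_1,Z_2)$ for some partition $Z_1,Z_2$ of $Z$.}
Divide $Z$ by an atom on which neither $Z$ nor $\preceq_\F$ depends, so that $Z_1\sim_\F Z_2\sim_\F Z$. Split $X\cup Z$ into $X\cup Z_1$ and $X\cup Z_2$. With suitable labels, $D_\F(Y,Z_2)$. Since $Z_1\preceq_\F Y$, (CR2) gives $D_\F(Z_1,Z_2)$.

\emph{Step 3. Let $\mathcal P$ be a finite partition of $V\setminus X$ into definable cells, with $D_\F(Y,Z)$ for some cells $Y,Z$. Then $D_\F(C_1,C_2)$ for some partition $C_1,C_2$ of a single cell.}
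Choose such $Y,Z$ with $Z$ as high as possible in $\preceq_\F$. By \Taut{3}, $D_{\F*\top}(Y,Z)$. Split $V$ into the sets $X\cup W$ with $W\in\mathcal P$. This gives a cell $W$ with $D_\G(Y,Z)$ for $\G=\F*(X\cup W)$. By Step 1, $Z\prec_\G X$.

If $W\ne Z$, it follows that $D_\F(Z,W)$. Then $W\preceq_\F Z$ by the choice of $Z$, and Step 2 applies.

If $W=Z$, then $Z$ contains the lowest level of $\G$, because $Z\prec_\F X$. Step 2 in $\G$ gives a partition of $Z$ with $D_\G(Z_1,Z_2)$. Splitting $X\cup Z$, we get $D_\HH(Z_1,Z_2)$ for $\HH=\F*(X\cup Z_i)$ and some $i\in\{1,2\}$. By Step 1, $Z_{3-i}\preceq_\HH X$. That is, $D_\F(Z_{3-i},Z_i)$.

\emph{Step 4. If $\F$ is free, so is $\F*\gamma$.}
We first observe that
\begin{equation}\label{eq:meet}
\text{if $S,W,U$ are disjoint from $X$ and $S\preceq_{\F*(X\cup W)*U}X$, then $S$ meets $W\cup U$.}
\end{equation}
Otherwise (CR2) would give $D_\F(S,W)$.

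Suppose $D_{\F*\gamma}(Y,Z)$. Let $\mathcal P$ consist of $Y$, $Z$ and, if it is non-empty, the rest of $V\setminus X$. By \Taut{4}, $D_{\F*\top*\gamma}(Y,Z)$. Split $V$ as in Step 3, this time using \Disj{4}. Then split $[\gamma]$ into its non-empty intersections with $X$ and with the cells. We obtain a cell $W$ and a piece $U$ of $[\gamma]$ such that $D_\HH(Y,Z)$ for $\HH=\F*(X\cup W)*U$. By Step 1, $Z\prec_\HH X$, so $U$ is not the piece inside $X$. By Step 1 and \eqref{eq:meet}, both $Y$ and $Z$ meet $W\cup U$. Hence $W$ and $U$ lie in different cells.

Step 3 gives a cell $C$ with a partition such that $D_\HH(C_1,C_2)$. Let $\mathcal P'$ be $\mathcal P$ with $C$ replaced by $C_1$ and $C_2$. Split $X\cup W$ into the sets $X\cup W'$ with $W'\in\mathcal P'$ and $W'\subseteq W$, and then split $U$ along $\mathcal P'$. We obtain $W'\subseteq W$ and $U'\subseteq U$, each inside one cell of $\mathcal P'$, such that $D(C_1,C_2)$ holds in $\F*(X\cup W')*U'$. By Step 1 and \eqref{eq:meet}, both $C_1$ and $C_2$ meet $W'\cup U'$. So one of $W',U'$ lies in $C_1$ and the other in $C_2$. Then $W$ and $U$ both lie in $C$, a contradiction.

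To finish, note that $X$ meets the lowest level of $\E$, so $\E$ is free by Step 1. By Step 4, $\F=\E*\Gamma$ is free. If $\beta\vDash\alpha$ the conclusion is immediate. Otherwise let $Y=[\neg\alpha\wedge\beta]$. We have $X\prec_{\F*\alpha}Y$: this is clear if $[\alpha]=X$, and otherwise it follows from freeness with $Z=[\alpha\wedge\neg\beta]$. Hence $\min(\beta,\preceq_{\F*\alpha})\subseteq X\subseteq[\alpha]$.
\end{proof}

\begin{corollary}\label{cor:lex}
Let $*$ be a revision operator on an open language satisfying \textup{(C1)}, \textup{(C2)}, \Taut{4} and \Disj{4}. If $B(\E)$ contains only tautologies, then every state reachable from $\E$ is revised lexicographically.
\end{corollary}
\begin{proof}
Let $\F=\E*\Gamma$. By Theorem~\ref{thm:ign}, $\alpha\in B(\F*\alpha*\beta)$ whenever $\alpha\wedge\beta$ is consistent. Given $x\in[\alpha]$ and $y\in[\neg\alpha]$, take a finite set of atoms containing those on which $\alpha$ and $\preceq_{\F*\alpha}$ depend, and let $\beta$ be the disjunction of the descriptions of $x$ and $y$ on that set. This shows $x\prec_{\F*\alpha}y$. The remaining comparisons are fixed by (CR1) and (CR2).
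\end{proof}

Lexicographic revision has other characterisations, by conditions on two inputs (Nayak et al., 2003; Booth \& Chandler, 2018). Here the two-input forms of all the hypotheses are satisfied by restrained revision, and the conclusion comes entirely from allowing longer sequences.

For Example~\ref{ex:bird} the consequence is as follows. Suppose that, before it saw the creature, the agent did not rule out $\neg\red\wedge\neg\bird$. Under the hypotheses of Theorem~\ref{thm:ign}, the inputs $\red\to\bird$ and $\neg\bird$ will make it believe $\neg\red$, however often it has observed $\red$ in between.

\section{Where the Regress Ends}\label{sec:end}

We can now settle the conjecture in the form given in Section~\ref{sec:post}.

\begin{corollary}\label{cor:close}
In an open language, admissibility, \Taut{4} and \Disj{4} close at stage $2$, and at no earlier stage.
\end{corollary}
\begin{proof}
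By Theorem~\ref{thm:main}, $2$-equivalent states have the same tiered ordering, so they agree on all sequences. The two states of Example~\ref{ex:bird} are $1$-equivalent but not $2$-equivalent.
\end{proof}

The length four, the postulate on tautologies and the unused atoms are all needed. Without any one of them, no finite number of enrichments is enough.

\begin{proposition}\label{prop:sharp}
None of the following closes at any stage.
\begin{enumerate}
\item In an open language: admissibility, \Fact{3}, and \Taut{k} for all $k$.
\item In an open language: admissibility, and \Fact{k} for all $k$.
\item In a finite language with at least two atoms: admissibility, and \Taut{k} and \Fact{k} for all $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case we construct an operator which has, for every $n\geq1$, two $n$-equivalent states that disagree on a longer sequence. Fix atoms $p$ and $q$.

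\emph{Part 1.} States are pairs $(T,n)$ with $T$ a tiered ordering and $n\ge0$. When $n\ge1$ we require that $T$ have one tier and put all $p$-worlds strictly below all $\neg p$-worlds. The input $\top$ changes nothing. If $n\ge1$ and $\alpha\vDash p$, the new state is $(T\circ\alpha,n-1)$, except that for $n=1$ the single tier is then divided into $[p]$ and $[\neg p]$. In all other cases the new state is $(T\circ\alpha,0)$.

The new preorder is always that of $T\circ\alpha$. So the operator is admissible, and $(T,n)$ is $2$-equivalent to $T$. Every \Taut{k} holds. If $n\ne1$, the new tiered ordering is always $T\circ\alpha$, so \Fact{3} holds at $(T,n)$ by Proposition~\ref{prop:sound}.

Let $\E=(T,1)$, and let $T'$ be $T$ with the two tiers $[p]$ and $[\neg p]$. The tiered ordering of $\E*\alpha$ is $T'\circ\alpha$ if $\alpha\vDash p$, and $T\circ\alpha$ otherwise. If both or neither of $\alpha,\gamma$ entail $p$, factoring is inherited from $T'$ or from $T$. So let $\alpha\vDash p$ and $\gamma\nvDash p$. Factoring is inherited from $T$ unless $T'\circ\alpha$ and $T\circ\alpha$ disagree on the remaining inputs. They have the same first component. By Proposition~\ref{prop:T}, they can disagree only on two inputs $\beta,\delta$ such that $\beta\wedge\delta$ is consistent and entails $\neg p$. In that case $[B(\E*(\alpha\vee\gamma)*\beta*\delta)]$ and $[B(\E*\gamma*\beta*\delta)]$ consist of the minimal models of $\beta\wedge\delta$ after lexicographic revision by $\alpha\vee\gamma$ and by $\gamma$, respectively. These two inputs agree on $[\neg p]$, so the two sets are equal. Thus \Fact{3} holds.

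Now let $T$ have levels $[p]\prec[\neg p]$ and one tier. The states $(T,n)$ and $(T,0)$ are $n$-equivalent. After $n$ copies of $p$, followed by $p\to q$ and $p\to\neg q$, the first believes $p$ and the second believes $\neg p$.

\emph{Part 2.} States are pairs $(T,n)$, where $T$ has one tier if $n=0$. Every input, including $\top$, replaces $T$ by $T\circ\alpha$ and lowers a positive counter by one. When the counter reaches $0$, all tiers are merged. The operator is admissible. The preorder after $m$ inputs is given by \eqref{eq:key} with $t_i$ replaced by $0$ for $i>n$, so the proof of \Fact{k} in Proposition~\ref{prop:sound} applies unchanged. Let $T$ have $[p]$ and $[\neg p]$, in this order, as both its levels and its tiers. Then $(T,n)$ and $(T,n+1)$ are $n$-equivalent. They disagree about $p$ after $n$ copies of $\top$ followed by $p\to q$ and $p\to\neg q$.

\emph{Part 3.} States are pairs $(\preceq,n)$ with $\preceq$ a linear order. If $n=0$, revise lexicographically. If $n\ge1$, let $a$ be the least model of the input. If $a$ is already the least world, change nothing; otherwise make it the least world and lower $n$ by one. This operator is admissible, and $\top$ changes nothing. For $n\ge1$ the state $\E*(\alpha\vee\gamma)$ is $\E*\alpha$ or $\E*\gamma$, and for $n=0$ Proposition~\ref{prop:sound} applies. So every \Fact{k} holds. The states $(\preceq,n)$ and $(\preceq,n+1)$ are $n$-equivalent. Give both the same $n$ inputs, each of which changes the order, and let the resulting order begin $x\prec y\prec z$. The further inputs $\{y,z\}$ and $\{x,z\}$ then select $z$ from the first state and $x$ from the second.
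\end{proof}

Part 3 shows that these postulates do not settle the conjecture in a fixed finite language with unrestricted inputs, which is the setting Booth and Meyer used. What holds there is Corollary~\ref{cor:fin}. In an open language their programme succeeds. One of their candidate postulates, together with the idleness of tautologies, produces the second preorder they proposed, leaves exactly one way to revise it, and implies the other candidate.

This does not show that agents ought to use tiered revision. By Theorem~\ref{thm:ign}, an agent that is to \emph{learn} beliefs as robust as the one in Example~\ref{ex:bird}, within the present framework, must give up (C2), reasoning by cases about past inputs, or the idleness of tautologies. Which of these is the best to give up is a question for future work. Two further problems remain. One is to classify the operators that satisfy \Taut{4} and \Disj{4} without (P); Theorem~\ref{thm:ign} constrains them but does not describe them. The other is to find the analogue of Theorem~\ref{thm:main} for non-prioritised revision, where the acceptance of the latest input, used throughout our proofs, is no longer available.

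\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alchourr\'on, C. E., G\"ardenfors, P., \& Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. \emph{Journal of Symbolic Logic}, 50, 510--530.
\item Aravanis, T., Peppas, P., \& Williams, M.-A. (2019). Observations on Darwiche and Pearl's approach for iterated belief revision. In \emph{Proceedings of IJCAI 2019}.
\item Berger, S., Lehmann, D., \& Schlechta, K. (1999). Preferred history semantics for iterated updates. \emph{Journal of Logic and Computation}, 9. arXiv:cs/0202026.
\item Booth, R., \& Chandler, J. (2017). The irreducibility of iterated to single revision. \emph{Journal of Philosophical Logic}, 46.
\item Booth, R., \& Chandler, J. (2018). On strengthening the logic of iterated belief revision: Proper ordinal interval operators. arXiv:1807.09942.
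\item Booth, R., \& Meyer, T. (2006). Admissible and restrained revision. \emph{Journal of Artificial Intelligence Research}, 26, 127--151. arXiv:1109.6344.
\item Booth, R., \& Meyer, T. (2011). How to revise a total preorder. \emph{Journal of Philosophical Logic}, 40.
\item Darwiche, A., \& Pearl, J. (1997). On the logic of iterated belief revision. \emph{Artificial Intelligence}, 89, 1--29.
\item Jin, Y., \& Thielscher, M. (2005). Iterated belief revision, revised. In \emph{Proceedings of IJCAI 2005}, 478--483.
\item Katsuno, H., \& Mendelzon, A. O. (1991). Propositional knowledge base revision and minimal change. \emph{Artificial Intelligence}, 52, 263--294.
\item Lehmann, D. (1995). Belief revision, revised. In \emph{Proceedings of IJCAI 1995}, 1534--1540.
\item Nayak, A. C., Pagnucco, M., \& Peppas, P. (2003). Dynamic belief revision operators. \emph{Artificial Intelligence}, 146, 193--228.
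\item Rott, H. (2012). Bounded revision: Two-dimensional belief change between conservative and moderate revision. \emph{Journal of Philosophical Logic}, 41.
\item Sauerwald, K., \& Beierle, C. (2022). Iterated belief change, computationally. arXiv:2202.08856.
\item Schlechta, K., Lehmann, D., \& Magidor, M. (1996). Distance semantics for belief revision. In \emph{Proceedings of TARK 1996}, 137--145.
\item Schwind, N., Konieczny, S., \& Pino P\'erez, R. (2023). Iteration of iterated belief revision. In \emph{Proceedings of KR 2023}.
\end{list}

\end{document}
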